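\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}[section]

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\val}{\mathit{val}}

\title{Impossibility without Independence in Value-Based Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who rank values differently obtain different defeat graphs from the same value-based argumentation framework. We study rules that merge the graphs of $n\ge2$ agents on $m\ge3$ arguments into a defeat graph of every framework justifying the input. Lisowski, Doutre and Grandi proved that such a rule is dictatorial if it is unanimous and independent. We remove unanimity and replace independence by a bound $s$ on \emph{sensitivity}: at each profile, at most $s$ other pairs of arguments can individually overturn the decision on a given pair. If $s=0$, the rule is dictatorial. If $s\le m/300$, it returns one of the submitted graphs on every acyclic justifiable profile, whatever the number of agents, and on every justifiable profile if also $m\ge20s\min\{n,s\}$. If the rule is anonymous and $m\ge22$, then $s>(m-17)^2/25$. The linear bound for acyclic profiles and the quadratic bound for anonymity are optimal up to constant factors. For two agents, the least sensitivity of an anonymous rule is $m^2/4+O(m)$.
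\end{abstract}

\section{Introduction}

Participants in a debate may agree on which arguments conflict and still disagree on which objections succeed. Value-based argumentation, introduced by Bench-Capon \cite{BC03} on top of Dung's model \cite{Dung95}, accounts for this by attaching a value to every argument. Each agent ranks the values and discards the attacks whose target carries a better value than their source. What remains is her \emph{defeat graph}.

A group may wish to merge the defeat graphs of its members into a graph that is again explained by some ranking of the values. Lisowski, Doutre and Grandi \cite[Theorem~3]{LDG19} showed that every unanimous and independent rule with this guarantee is a dictatorship. Independence forbids the decision on an attack to take any other attack into account. This is a strong demand, and one may hope that a little more information suffices for a fair procedure.

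In this paper we determine the order of magnitude of the information needed. Given a profile, call a pair of arguments \emph{pivotal} for another pair if changing the agents' views on the former, and on nothing else, can change the collective decision on the latter. The \emph{sensitivity} of a rule is the largest number of pairs that are pivotal for one decision at one profile. Independent rules have sensitivity $0$. A bound on sensitivity is a weak requirement, as the pivotal pairs may vary freely with the profile. It also bears on explainability: any list of individual views that suffices to account for a decision has to mention all of its pivotal pairs.

\paragraph{Our contribution}
Consider a rule for $n\ge2$ agents and $m\ge3$ arguments whose output is a defeat graph of every framework that justifies its input, and let $s$ be its sensitivity. With no further axiom, we prove the following.
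\begin{enumerate}
\item If $s=0$, the rule is dictatorial (Theorem~\ref{thm:zero}). This is the theorem of \cite{LDG19} without unanimity.
\item If $s\le m/300$, the rule never finds a compromise on an acyclic profile: it returns the entire graph of one agent (Theorem~\ref{thm:linear}). The constant does not depend on $n$. If also $m\ge20s\min\{n,s\}$, the same holds on profiles with cycles (Theorem~\ref{thm:cyclic}).
\item If $m\ge22$ and $s\le(m-17)^2/25$, the rule is not anonymous. Indeed, among the $\binom m2$ profiles consisting of a single dispute between two given camps, one fixed agent wins all but at most $2s$, even when she stands alone (Theorem~\ref{thm:quadratic}).
\end{enumerate}
Treating agents equally thus forces a constant fraction of all pairs of arguments to be pivotal for a single decision at a single profile. We also give matching constructions. There is a non-dictatorial rule of sensitivity $1$ and, for $m\ge4$, a rule of sensitivity at most $m-1$ that finds a compromise on an acyclic profile. Anonymous rules of sensitivity $O(m^2)$ exist for every $n$, and for two agents the optimum is $m^2/4+O(m)$.

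\paragraph{Related Work}
The model and the theorem that we strengthen are due to Lisowski \emph{et al.} \cite{LDG19}. Justifiable profiles were studied by Airiau \emph{et al.} \cite{Airiau17}. General impossibility theorems for independent rules are known for graphs \cite{EG17}, argumentation frameworks \cite{CE19} and binary evaluations \cite{DH10}. The removal of unanimity from such theorems goes back to Wilson \cite{Wilson72}; see Filmus \cite{Filmus25} for a recent treatment. Quantitative versions \cite{Mossel12,Keller12,AF25} keep independence and allow inconsistent outcomes with small probability.

Independence has been relaxed before, in other ways. The closest work is by Campbell and Kelly, who let the social ranking of a pair depend on a set of relevant alternatives fixed in advance. This admits many non-dictatorial rules \cite{CK00}, yet a very weak condition of this kind already conflicts with anonymity and neutrality \cite{CK07}. A bound on sensitivity fixes no such set. Nehama \cite{Nehama10} and Falik and Friedgut \cite{FF12} require forms of independence to hold with high probability, and reach approximate conclusions. Muto and Sato \cite{MS17} bound the size of the response to a small change of the profile, whereas we bound the number of changes that cause a response.

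Rules that always return a submitted opinion were studied by Grandi and Endriss \cite{GE13,EG14}. In binary aggregation they are exactly the rules that preserve all integrity constraints. Sensitivity is a standard measure for Boolean functions \cite{Nisan91}. We borrow two techniques: the ultrafilter method \cite{KS72}, and the reconstruction of a function of low sensitivity by majority votes over neighbouring inputs of smaller weight, due to Gopalan \emph{et al.} \cite{GNSTW16}. We apply the latter to the identity of the agent being copied. Its sensitivity is not known beforehand, and keeping it bounded during the reconstruction is the main step of our argument.

\paragraph{Paper structure}
Section~\ref{sec:setting} recalls the model and defines sensitivity. Section~\ref{sec:imp} proves the impossibility results, and Section~\ref{sec:rules} presents the matching rules. Section~\ref{sec:conclusion} concludes with open questions.

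\section{The setting}\label{sec:setting}

Throughout, $A$ is a set of $m\ge3$ arguments and $\N=\{1,\dots,n\}$ is a set of $n\ge2$ agents. A \emph{graph} is a subset of $A^2$, whose elements are called attacks and written $a\to b$. We first recall how values act on attacks.

\begin{definition}[Value-based argumentation]
A \emph{value-based argumentation framework} (VAF) consists of a graph, a finite set $V$ of values and a map $\val:A\to V$. An \emph{audience} is a strict linear order $\succ$ on $V$. It \emph{blocks} an attack $a\to b$ if $\val(b)\succ\val(a)$. The \emph{defeat graph} that it induces consists of the attacks of the VAF that it does not block.
\end{definition}

We abbreviate $\val(a)\succ\val(b)$ to $a\succ b$, and write $a\succeq b$ if $a\succ b$ or $\val(a)=\val(b)$.

\subsection{Aggregating defeat graphs}

A \emph{profile} is a tuple $\X=(X_1,\dots,X_n)$ of graphs. A VAF \emph{justifies} $\X$ if each $X_i$ is its defeat graph for some audience $\succ_i$, and $\X$ is \emph{justifiable} if such a VAF exists. A \emph{rule} maps justifiable profiles to graphs. Since it is not told which VAF the agents have in mind, its output should be valid for all of them.

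\begin{definition}[Preservation \cite{LDG19}]
A rule $F$ \emph{preserves being a defeat graph}, or is \emph{preserving}, if for every justifiable $\X$ the graph $F(\X)$ is a defeat graph of every VAF that justifies $\X$.
\end{definition}

A profile is \emph{acyclic} if none of its graphs has a directed cycle, self-attacks included. A cycle of a VAF survives an audience exactly when all its arguments have the same value. The acyclic justifiable profiles are therefore those arising from VAFs without single-valued cycles, a standard class in value-based argumentation \cite{BC03}.

A \emph{pair} is a set $e=\{a,b\}\subseteq A$, where we allow $a=b$ to accommodate self-attacks. For a graph $G$, let $G|_e=G\cap\{(a,b),(b,a)\}$. The \emph{state} of $e$ in $\X$ is $(X_1|_e,\dots,X_n|_e)$, the \emph{decision} on $e$ is $F(\X)|_e$, and the set of \emph{winners} of $e$ is
\[
W(\X,e)=\{i\in\N : X_i|_e=F(\X)|_e\}.
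\]
A pair is \emph{active} if some $X_i|_e$ is non-empty. The \emph{weight} of $\X$ is its number of active pairs, and its \emph{components} are those of the undirected graph on $A$ formed by the active pairs. An argument is \emph{isolated} if it lies in no active pair.

We use two operations on profiles. The profile $\X-e$ is obtained by deleting the attacks on $e$ from every graph. Next, fix an enumeration of $A$, let $f=\{a,b\}$ consist of two isolated arguments with $a$ listed before $b$, and let $S\subseteq\N$. The profile $\X+f[S]$ is obtained by giving $a\to b$ to the agents in $S$ and $b\to a$ to the others. We call $f[S]$ a \emph{dispute}.

\begin{observation}\label{obs:tidy}
Every justifiable profile $\X$ is justified by a VAF whose graph is $\bigcup_iX_i$ and in which no value occurs in two components of $\X$. The profiles $\X-e$ and $\X+f[S]$ are justifiable.
\end{observation}

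\begin{proof}
Remove from a justifying VAF the attacks that nobody submits. Then replace each value by one copy per component, the copies being consecutive in every audience. No $X_i$ changes. To justify $\X-e$, remove the attacks on $e$. To justify $\X+f[S]$, give the arguments of $f$ two new values, let them attack each other, and rank these values according to $S$.
\end{proof}

Attacks that nobody submits still constrain a preserving rule, as the next example shows.

\begin{example}\label{ex:hidden}
Three experts discuss six arguments $u_j,v_j$, with indices modulo $3$. Expert $j$ submits $v_j\to u_j$, and $u_k\to v_k$ for $k\ne j$. Take the VAF with six distinct values, mutual attacks between $u_j$ and $v_j$, and the attacks $u_{j+1}\to v_j$. The audience
\[
v_1\succ u_2\succ v_2\succ u_3\succ v_3\succ u_1
\]
induces the graph of Expert~1, and shifting the indices gives the other two. The majority graph consists of the three attacks $u_j\to v_j$. It is not a defeat graph of this VAF, since it would require $u_j\succ v_j\succ u_{j+1}$ for all $j$.
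\end{example}

\subsection{Aggregation Axioms}

We recall the usual axioms, all of which refer to justifiable profiles only.

\begin{definition}
A rule $F$ is:
\begin{itemize}
\item \emph{unanimous} if always $\bigcap_iX_i\subseteq F(\X)$;
\item \emph{independent} if whether an attack belongs to $F(\X)$ depends only on that attack and the set of agents submitting it;
\item \emph{anonymous} if $F(\X)$ is invariant under permutations of the agents;
\item \emph{dictatorial} if there is an agent $d$ with $F(\X)=X_d$ for all $\X$;
\item a \emph{representative-voter rule} if always $F(\X)\in\{X_1,\dots,X_n\}$.
\end{itemize}
\end{definition}

Every representative-voter rule is preserving. We will prove converses for rules that stay close to independence in the following sense.

\begin{definition}[Sensitivity]
A pair $g\ne e$ is \emph{pivotal} for the pair $e$ at $\X$ if some justifiable $\X'$, differing from $\X$ only in the state of $g$, has $F(\X')|_e\ne F(\X)|_e$. The \emph{sensitivity} of $F$ is the maximum, over justifiable $\X$ and pairs $e$, of the number of pairs pivotal for $e$ at $\X$.
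\end{definition}

For instance, suppose that a rule decides each pair after inspecting its state and the states of at most $s$ further pairs, chosen adaptively. Then its sensitivity is at most $s$.

\section{Impossibility Results}\label{sec:imp}

In this section $F$ is a preserving rule. We begin with two consequences of preservation alone and the case of sensitivity zero. We then treat profiles with enough isolated arguments, which settles anonymity, and finally pass to profiles with no such room.

\subsection{Dictatorship}

Unanimity turns out to be a consequence of preservation.

\begin{lemma}\label{lem:unan}
Every justifiable $\X$ satisfies $\bigcap_iX_i\subseteq F(\X)\subseteq\bigcup_iX_i$.
\end{lemma}

\begin{proof}
The second inclusion follows from Observation~\ref{obs:tidy}. For the first, suppose that everybody submits $a\to b$, and fix a justifying VAF. If $\val(a)=\val(b)$, all its defeat graphs contain $a\to b$. Otherwise $a\succ_ib$ for all $i$. Then nobody submits $b\to a$, and adding this attack to the VAF leaves it a justification of $\X$. Every defeat graph of the enlarged VAF contains $a\to b$ or $b\to a$. By the second inclusion, $F(\X)$ contains the former.
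\end{proof}

Hence $W(\X,e)=\N$ if all agents agree on $e$. Suppose that they do not, and fix a justifying VAF. Then $e$ consists of two arguments with different values. The two ways of ranking these values give two different restrictions to $e$, both of which are submitted, and the decision is one of them. We can thus write $e=\{u,v\}$ so that every audience inducing $F(\X)$ has $u\succ v$. We say that the decision \emph{favours} $u$ over $v$, and we have
\begin{equation}\label{eq:winners}
W(\X,e)=\{i : u\succ_i v\}.
\end{equation}
In both cases $W(\X,e)\ne\emptyset$. We now generalise Example~\ref{ex:hidden}.

\begin{lemma}\label{lem:common}
If $e_1,\dots,e_k$ are active pairs in pairwise distinct components of a justifiable profile $\X$, then they have a common winner.
\end{lemma}

\begin{proof}
Suppose not. We may discard the pairs on which all agents agree, and at least two pairs remain, since each pair has a winner. Take the VAF of Observation~\ref{obs:tidy}. Write $e_j=\{u_j,v_j\}$, where the decision favours $u_j$, and let $V_j$ be the set of values in the component of $e_j$. These sets are disjoint. Indices are taken modulo $k$.

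We change the audience of each agent $i$ without changing it within any component. Choose $j$ with $i\notin W(\X,e_j)$, so that $v_j\succ_iu_j$ by \eqref{eq:winners}. Cut her ranking of $V_j$ into an upper part containing $\val(v_j)$ and a lower part containing $\val(u_j)$. Her new audience lists the upper part, then $V_{j+1},\dots,V_{j+k-1}$, then the lower part, and then the remaining values. It still induces $X_i$, and it ranks $v_\ell$ above $u_{\ell+1}$ for every $\ell$.

Add the attacks $u_{\ell+1}\to v_\ell$ to the VAF. All the new audiences block them, so the enlarged VAF justifies $\X$, and some audience $\succ$ induces $F(\X)$ from it. By Lemma~\ref{lem:unan} the added attacks are absent from $F(\X)$, so $v_\ell\succ u_{\ell+1}$ for all $\ell$. The attacks on $e_\ell$ are unchanged, so $u_\ell\succ v_\ell$ for all $\ell$. Thus $\succ$ has a cycle, a contradiction.
\end{proof}

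For sensitivity zero we use Arrow's theorem, as in \cite{LDG19}.

\begin{theorem}[Arrow \cite{Arrow63}]\label{thm:arrow}
Consider a map from $n$-tuples of strict linear orders on a finite set of at least three elements to strict linear orders on that set. If it respects unanimous comparisons, and its ranking of any two elements depends only on the individual rankings of those two, then it always returns the order of one fixed agent.
\end{theorem}

\begin{theorem}\label{thm:zero}
Every preserving rule of sensitivity $0$ is dictatorial. In particular, so is every independent preserving rule.
\end{theorem}

\begin{proof}
Deleting the other active pairs one at a time shows that the decision on a pair depends only on its state. Consider the \emph{complete} VAF, in which each argument is its own value and any two distinct arguments attack each other. Its defeat graphs are the strict linear orders on $A$. By Lemma~\ref{lem:unan} and Theorem~\ref{thm:arrow}, some agent $d$ is a dictator on its profiles.

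Suppose that $d\notin W(\X,e)$ for some justifiable $\X$ and pair $e$. Fix a VAF justifying $\X$, let the decision on $e$ favour $u$ over $v$, and take a third argument $c$. Form a VAF in which each argument is its own value, with the same attacks on $e$, the attack $v\to c$, and mutual attacks between $c$ and $u$. Let $\Y$ be the profile obtained when the agents in $W(\X,e)$ rank $u\succ v\succ c$ and the others rank $v\succ c\succ u$.

Consider an audience inducing $F(\Y)$. It has $u\succ v$, because $e$ has the same state in $\Y$ as in $\X$. It has $v\succ c$ by Lemma~\ref{lem:unan}. The state of $\{c,u\}$ also occurs in a profile of the complete VAF, so $d$ wins this pair and $c\succ u$. This is a contradiction.
\end{proof}

\subsection{Anonymity}

For the rest of this section, $s\ge1$ is an integer and $F$ has sensitivity at most $s$. Call a justifiable profile $\X$ \emph{spacious} if its number $b$ of isolated arguments is at least $5\sqrt s+17$. Let $Q(\X)$ be the set of two-element sets of isolated arguments, and let $q=|Q(\X)|=\binom b2$. For a spacious profile, $q-8b=b(b-17)/2\ge25s/2$, so
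\begin{equation}\label{eq:room}
q>8b+12s.
\end{equation}
Note also that any pair meets at most $2b$ members of $Q(\X)$. We find out who is in control of a spacious profile by adding disputes to it.

\begin{lemma}\label{lem:probe}
For every spacious $\X$ there is a unique agent $d(\X)$ such that, for every $S\subseteq\N$,
\[
d(\X)\in W(\X+f[S],f)\quad\text{for all but at most $2s$ pairs } f\in Q(\X).
\]
Moreover, $F(\X)=X_{d(\X)}$.
\end{lemma}

\begin{proof}
Put $w(f,S)=W(\X+f[S],f)$, which is either $S$ or $\N\setminus S$. Let $T(S)$ be one of these two sets that equals $w(f,S)$ for at least half of the pairs $f\in Q(\X)$.

\emph{There are few exceptions.} Fix $S$. Let $G$ be the set of pairs $f\in Q(\X)$ with $w(f,S)=T(S)$, and let $R=Q(\X)\setminus G$. Take disjoint $f\in R$ and $g\in G$. The sets $w(f,S)$ and $w(g,S)$ are complementary, so by Lemma~\ref{lem:common} the two decisions cannot both persist in $\X+f[S]+g[S]$. Hence $g$ is pivotal for $f$ at $\X+f[S]$, or $f$ is pivotal for $g$ at $\X+g[S]$. Counting gives
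\[
|R|\,(|G|-2b)\le s|R|+s|G|.
\]
As $|G|\ge q/2$, inequality \eqref{eq:room} yields $|G|-2b-s>|G|/2$. Therefore $|R|\le2s$.

\emph{Any three sets $T(S_1),T(S_2),T(S_3)$ have a common element.} Draw $f_1,f_2,f_3$ independently and uniformly from $Q(\X)$. The probability that two of them meet is at most $6b/q$. The probability that $w(f_j,S_j)\ne T(S_j)$ for some $j$ is at most $6s/q$. When the pairs are disjoint, let $\Y=\X+f_1[S_1]+f_2[S_2]+f_3[S_3]$. If the decision on $f_1$ in $\Y$ differs from that in $\X+f_1[S_1]$, then $f_2$ is pivotal for $f_1$ at $\X+f_1[S_1]$, or $f_3$ is pivotal for $f_1$ at $\X+f_1[S_1]+f_2[S_2]$. This has probability at most $2s/q$, and the same bound holds for the decisions on $f_2$ and $f_3$. All these bounds sum to $(6b+12s)/q<1$. So for some choice of disjoint pairs $W(\Y,f_j)=T(S_j)$ for all $j$, and Lemma~\ref{lem:common} gives a common element.

\emph{One agent belongs to all the sets $T(S)$.} The family $\mathcal T=\{T(S):S\subseteq\N\}$ contains every coalition or its complement. If $T,T'\in\mathcal T$, the previous step excludes the complement of $T\cap T'$, so $T\cap T'\in\mathcal T$. It also excludes the empty set. Thus the intersection of all members of $\mathcal T$ is non-empty, and any agent $d$ in it has the stated property. If $d'\ne d$ had it too, then $S=\{d\}$ would give $q\le4s$, contrary to \eqref{eq:room}.

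\emph{The rule copies $d$.} Inactive pairs are won by everybody. Let $e$ be active. Since $q>3s$, some $f\in Q(\X)$ has $w(f,\{d\})=\{d\}$ and is not pivotal for $e$ at $\X$. By Lemma~\ref{lem:common}, $d$ wins $e$ in $\X+f[\{d\}]$, and hence in $\X$.
\end{proof}

Applying the lemma to the empty profile singles out one agent.

\begin{theorem}\label{thm:quadratic}
Let $F$ be a preserving rule of sensitivity at most $s$, where $s\ge1$ and $m\ge5\sqrt s+17$. There is an agent $d$ who, for every $S\subseteq\N$, wins the dispute in all but at most $2s$ of the $\binom m2$ profiles consisting of a single dispute $f[S]$. Every permutation of the agents that leaves $F$ invariant fixes $d$.
\end{theorem}

\begin{proof}
The empty profile is spacious, so Lemma~\ref{lem:probe} provides a unique such agent $d$. If $F$ is invariant under $\pi$, then $\pi(d)$ has the same property, whence $\pi(d)=d$.
\end{proof}

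Taking $s=\lfloor(m-17)^2/25\rfloor$ gives the bound announced in the introduction.

\begin{corollary}\label{cor:anon}
If $m\ge22$, every anonymous preserving rule has sensitivity greater than $(m-17)^2/25$.
\end{corollary}

\subsection{Representative voters}

We now extend the map $d$ beyond spacious profiles. The first step is to show that $d$ has low sensitivity itself.

\begin{lemma}\label{lem:stable}
Let $\X,\X^1,\dots,\X^r$ be spacious, and let $g_1,\dots,g_r$ be distinct pairs. If each $\X^\ell$ differs from $\X$ only at $g_\ell$ and has $d(\X^\ell)\ne d(\X)$, then $r\le2s$.
\end{lemma}

\begin{proof}
Let $S=\{d(\X)\}$, and let $b$ and $q$ refer to $\X$. For each $\ell$, at least $q-2b$ pairs $f\in Q(\X)$ are disjoint from $g_\ell$, and these also belong to $Q(\X^\ell)$. By Lemma~\ref{lem:probe}, all but at most $4s$ of them are won by $S$ in $\X+f[S]$ and by $\N\setminus S$ in $\X^\ell+f[S]$. For each such $f$, the pair $g_\ell$ is pivotal for $f$ at $\X+f[S]$. Hence $r(q-2b-4s)\le qs$, and $q-2b-4s>q/2$ by \eqref{eq:room}.
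\end{proof}

The second step adapts the majority argument of \cite{GNSTW16}. It finds the agent copied at a profile from the agents copied at smaller profiles.

\begin{lemma}\label{lem:extend}
Let $t\ge0$, and let $\X$ be justifiable of weight $k>2t+s+1$. Suppose that an agent $\delta(\Y)$ is assigned to each profile $\Y$ obtained from $\X$ by deleting one or two active pairs. Suppose also that, for every active $g$,
\begin{itemize}
\item $F(\X-g)$ is the graph of agent $\delta(\X-g)$ in $\X-g$, and
\item $\delta(\X-g-h)\ne\delta(\X-g)$ for at most $t$ active pairs $h\ne g$.
\end{itemize}
Then there is an agent $i$ with $F(\X)=X_i$ such that the number $r$ of active pairs $g$ with $\delta(\X-g)\ne i$ satisfies $r\le2t$ and $r(k-r)\le tk$.
\end{lemma}

\begin{proof}
Colour each active pair $g$ with $\delta(\X-g)$. If $g$ and $h$ have different colours, then $\delta(\X-g-h)$ differs from at least one of these colours. So there are at most $tk$ sets $\{g,h\}$ whose members have different colours. By averaging, some active pair differs in colour from at most $2t$ others. Let $i$ be its colour. Both bounds on $r$ follow.

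Given a pair $e$, the bound on $k$ lets us choose an active $g\ne e$ that has colour $i$ and is not pivotal for $e$ at $\X$. Then $F(\X)|_e=F(\X-g)|_e=X_i|_e$.
\end{proof}

Iterating this lemma is not enough, since the bound $t$ may grow at each of a quadratic number of steps. We counter the growth by letting the copied agent swap two neighbouring values in her audience. The decision on the corresponding pair then reveals whether she is still being copied, so the sensitivity of $F$ brings the bound back down.

\begin{theorem}\label{thm:linear}
Let $F$ be a preserving rule of sensitivity at most $s$, where $s\ge1$ and $m\ge300s$. Then $F(\X)\in\{X_1,\dots,X_n\}$ for every acyclic justifiable profile $\X$.
\end{theorem}

\begin{proof}
Since $m/10\ge30s\ge5\sqrt s+17$,
\begin{equation}\label{eq:light}
\text{every justifiable profile of weight at most $9m/20$ is spacious.}
\end{equation}

Fix an acyclic $\X$ and a VAF justifying it. Attacks between arguments of equal value belong to every $X_i$, so they form no cycle. In each audience, replace each value by a list of its arguments in which attackers precede their targets. This gives a justification of $\X$ in which every argument is its own value. Denote its audiences by $\succ_1,\dots,\succ_n$.

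Let $\mu_i$ consist of the $L=\lfloor m/2\rfloor$ disjoint pairs formed by the first and second arguments of $\succ_i$, the third and fourth, and so on. Let $\D$ be the set of all profiles obtained as follows. Take any VAF without self-attacks in which every argument is its own value, and let each agent $i$ use $\succ_i$ with any subset of the pairs in $\mu_i$ swapped. Then $\D$ contains $\X$ and the empty profile, and it has two further properties.
\begin{enumerate}
\item[(a)] Replacing the state of a pair in a member of $\D$ by its state in another member gives a member of $\D$. Indeed, a swap affects only the comparison of the swapped pair, so attacks and swaps can be chosen separately for each pair. In particular, $\D$ is closed under deletion.
\item[(b)] For every agent $i$ and $f\in\mu_i$, there are two \emph{test states} of $f$, occurring in $\D$, such that each other agent disagrees with $i$ in one of them. To get them, make the attacks on $f$ mutual, let no other agent swap $f$, and let $i$ either swap it or not.
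\end{enumerate}

Let $\D_M$ consist of the members of $\D$ of weight at most $M$. Given $\delta:\D_M\to\N$, call a pair $g$ \emph{critical} at $\Y\in\D_M$ if some $\Y^g\in\D_M$ differs from $\Y$ only at $g$ and has $\delta(\Y^g)\ne\delta(\Y)$. We call $\Y^g$ a \emph{witness}. The theorem follows from the next claim, applied with $M$ at least the weight of $\X$.

\medskip\noindent
\emph{Claim. For every $M\ge120s$ there is $\delta:\D_M\to\N$ such that each $\Y\in\D_M$ satisfies $F(\Y)=Y_{\delta(\Y)}$ and has at most $4s$ critical pairs.}
\medskip

For $M=120s$ take $\delta=d$, using \eqref{eq:light} and Lemmas~\ref{lem:probe} and~\ref{lem:stable}. Assume now that the claim holds for some $M\ge120s$. We prove it for $M+1$ in three steps.

\emph{Step 1: each $\Y\in\D_{M-2}$ has at most $7s/3$ critical pairs.} Let $i=\delta(\Y)$ and let $r$ be the number of critical pairs. For each critical $g$ fix a witness $\Y^g$, which lies in $\D_{M-1}$. At least $L-8s-1\ge6L/7$ pairs $f\in\mu_i$ are different from $g$ and critical neither at $\Y$ nor at $\Y^g$. For such an $f$, choose a test state in which $i$ and $\delta(\Y^g)$ disagree, and put $f$ in this state in both profiles. By (a) the two resulting profiles lie in $\D_M$, and as $f$ is not critical they keep their values of $\delta$. They differ only at $g$, and their decisions on $f$ differ. So $g$ is pivotal for $f$ at the profile obtained from $\Y$ by putting $f$ in this test state. There are $2L$ choices of a pair in $\mu_i$ together with a test state, and each admits at most $s$ pivotal pairs. Thus $6Lr/7\le2Ls$, that is, $r\le7s/3$.

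\emph{Step 2: extending $\delta$.} For $\Y\in\D$ of weight $M+1$, let $\delta(\Y)$ be the agent given by Lemma~\ref{lem:extend} with $t=4s$. The lemma applies because $M+1>9s+1$. Now every $\Y\in\D_{M+1}$ satisfies $F(\Y)=Y_{\delta(\Y)}$, and
\begin{equation}\label{eq:down}
\delta(\Y-h)\ne\delta(\Y)\quad\text{for at most $8s$ active pairs $h$ of $\Y$.}
\end{equation}

\emph{Step 3: restoring the bound $4s$.} From now on, criticality refers to the extended map on $\D_{M+1}$. Let $c_k$ be the largest number of critical pairs at a member of $\D_k$. Members of $\D_{M-2}$ have acquired no new witnesses, so $c_{M-2}\le7s/3$.

Let $\Y\in\D$ have weight $k\in\{M-1,M,M+1\}$ and $r$ critical pairs. Take a critical $g$ with witness $\Y^g$, and apply \eqref{eq:down} to both profiles. All but at most $16s+1$ active pairs $h$ of $\Y$ satisfy
\[
h\ne g,\qquad \delta(\Y-h)=\delta(\Y),\qquad \delta(\Y^g-h)=\delta(\Y^g).
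\]
For each such $h$, the pair $g$ is critical at $\Y-h$. Counting gives $r(k-16s-1)\le k\,c_{k-1}$. As $k\ge119s$, we have $16s+1\le k/7$, and therefore $c_k\le\frac76c_{k-1}$. It follows that
\[
c_{M+1}\le\Bigl(\frac76\Bigr)^3\cdot\frac{7s}{3}=\frac{2401}{648}\,s<4s,
\]
which completes the induction.
\end{proof}

A single-valued cycle forces several arguments to share a value, so one swap may change many pairs and the test states may be unavailable. Such profiles are covered under one more condition.

\begin{theorem}\label{thm:cyclic}
Let $F$ be a preserving rule of sensitivity at most $s$, where $s\ge1$, $m\ge300s$ and $m\ge20s\min\{n,s\}$. Then $F$ is a representative-voter rule.
\end{theorem}

\begin{proof}
Statement \eqref{eq:light} holds as before. Suppose first that $n\le s$, and that $F(\X)$ differs from every $X_i$. Choose pairs $e_i$ with $i\notin W(\X,e_i)$. As long as there are more than $ns$ active pairs other than $e_1,\dots,e_n$, delete one of them that is pivotal for no $e_i$ at the current profile. This preserves the states of the pairs $e_i$ and the decisions on them. We reach a profile of weight at most $n(s+1)\le m/10$ on which $F$ returns no submitted graph, contradicting \eqref{eq:light} and Lemma~\ref{lem:probe}.

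Suppose now that $s<n$, so that $m\ge20s^2$. By induction on the weight, we assign to every justifiable $\X$ an agent $\delta(\X)$ such that $F(\X)=X_{\delta(\X)}$, and $\delta(\X-g)\ne\delta(\X)$ for at most $2s$ active pairs $g$. Up to weight $9s^2$ take $\delta=d$, using \eqref{eq:light} and Lemmas~\ref{lem:probe} and~\ref{lem:stable}. For weight $k>9s^2$, take the agent given by Lemma~\ref{lem:extend} with $t=2s$. The number $r$ of exceptions satisfies $r\le4s<k/2$ and $r(k-r)\le2sk$. If $r\ge2s+1$, then
\[
r(k-r)\ge(2s+1)(k-2s-1)=2sk+k-(2s+1)^2>2sk,
\]
a contradiction. So $r\le2s$.
\end{proof}

\section{Matching rules}\label{sec:rules}

We now show that the bounds on sensitivity in Theorems~\ref{thm:zero} and~\ref{thm:linear} and in Corollary~\ref{cor:anon} are of the right order. One pivotal pair is enough to avoid dictatorship.

\begin{observation}
There is a non-dictatorial preserving rule of sensitivity $1$.
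\end{observation}

\begin{proof}
Fix a two-element pair $f$. Return $X_1$ if $f$ is inactive, and $X_2$ otherwise. Only $f$ can be pivotal. Agent~2 alone wins the single dispute $f[\{2\}]$, and agent~1 alone wins any single dispute $g[\{1\}]$ with $g\ne f$.
\end{proof}

A compromise becomes possible with linear sensitivity. The idea is that a chain of agreed attacks through all the remaining arguments rules out the construction of Example~\ref{ex:hidden}.

\begin{proposition}\label{prop:compromise}
For $m\ge4$ there is a preserving rule of sensitivity at most $m-1$ that returns no submitted graph on some acyclic justifiable profile.
\end{proposition}

\begin{proof}
Write $A=\{a,b,c,z_1,\dots,z_{m-3}\}$. In the profile $\Z$, everybody submits the path $z_1\to\dots\to z_{m-3}$ and the attacks $z_{m-3}\to a$ and $z_{m-3}\to c$. In addition, agent~1 submits $a\to b\to c$ and all others submit $c\to b\to a$. This profile is acyclic and has $m$ active pairs. It is justified by the graph $\bigcup_iZ_i$ with distinct values.

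If $\X$ has the same states as $\Z$ on these $m$ pairs, let $F(\X)$ be $X_1$ with $a\to b$ replaced by $b\to a$. Otherwise let $F(\X)=X_1$. Only the decision on $\{a,b\}$ can have pivotal pairs, and it has at most $m-1$. The graph $F(\Z)$ differs from $Z_1$ on $\{a,b\}$, and from the other submitted graphs on $\{b,c\}$.

It remains to check preservation in the first case. In any justification of $\X$, every $z_j$ satisfies
\[
z_j\succeq_1a\succ_1b\succ_1c\qquad\text{and}\qquad z_j\succeq_2c\succ_2b\succ_2a.
\]
The second chain shows that $\val(z_j)\ne\val(a)$. So agent~1 ranks every argument other than $a$ and $b$ strictly above both or strictly below both. Exchanging $\val(a)$ and $\val(b)$ in her audience therefore induces $F(\X)$.
\end{proof}

Anonymous preserving rules exist for every $n$: fix a linear order on all graphs and return the first submitted one. Every rule has sensitivity below $\binom{m+1}2$, so Corollary~\ref{cor:anon} is optimal up to a constant factor. For two agents we can find the leading constant.

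\begin{proposition}\label{prop:two}
If $n$ is even, every anonymous preserving rule has sensitivity at least $(m-2)(m-3)/4$. For $n=2$, there is an anonymous preserving rule of sensitivity at most $m(m-1)/4+O(\log m)$.
\end{proposition}

\begin{proof}
For the lower bound, fix a coalition $S$ of size $n/2$. For every two-element pair $f$, the single disputes $f[S]$ and $f[\N\setminus S]$ have the same outcome, by anonymity. So $S$ wins in one of these profiles, say $\Y_f$, and $\N\setminus S$ wins in the other, $\Y_f'$. For disjoint $f$ and $g$, apply Lemma~\ref{lem:common} to the profile combining the disputes of $\Y_f$ and $\Y_g'$. Either $g$ is pivotal for $f$ at $\Y_f$, or $f$ is pivotal for $g$ at $\Y_g'$ and hence, by anonymity, at $\Y_g$. By averaging, some $f$ has at least $\frac12\binom{m-2}2$ pivotal pairs at $\Y_f$.

For the upper bound, define $h:\{-1,0,1\}^3\to\{-1,0,1\}$ as follows, with indices modulo $3$:
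\[
h(y)=\begin{cases}
y_1+y_2+y_3&\text{if at least two entries are zero,}\\
y_{j+1}&\text{if $y_j$ is the only zero entry,}\\
\text{the majority sign}&\text{if no entry is zero.}
\end{cases}
\]
Call a coordinate of an input \emph{sensitive} if changing it alone can change the value of the function. If $y\ne0$ has a zero entry, then up to rotation $y=(y_1,y_2,0)$ with $y_1\ne0$, and $y_2$ is not sensitive. If $y$ has no zero entry, then two entries agree and the third is not sensitive. So at any $y\ne0$, at most two entries are sensitive, and at most one of these is zero.

Define $\varphi_k:\{-1,0,1\}^k\to\{-1,0,1\}$ recursively, with $\varphi_1$ the identity. For $k\ge2$, pad the input with zeros to form three blocks of length $\ell=\lceil k/3\rceil$, apply $\varphi_\ell$ to each block, and apply $h$ to the results. By induction, $\varphi_k(-x)=-\varphi_k(x)$, and $\varphi_k(x)=0$ only for $x=0$. Let $\sigma_k$ be the largest number of sensitive coordinates of $\varphi_k$ at a non-zero input. The property of $h$ just shown gives $\sigma_k\le\ell+\sigma_\ell$. As $3\ell\le k+2$, we get $\sigma_k-k/2\le\sigma_\ell-\ell/2+1$, and so $\sigma_k\le k/2+O(\log k)$.

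Now let $k=\binom m2$. For each two-element pair $e$, order the four possible restrictions to $e$ linearly. Set $x_e=1$, $0$ or $-1$ according as $X_1|_e$ is greater than, equal to or smaller than $X_2|_e$. Return $X_1$ if $\varphi_k(x)\ge0$, and $X_2$ otherwise. This representative-voter rule is anonymous: exchanging the agents negates $x$, and $x=0$ implies $X_1=X_2$, since self-attacks are never blocked. A pair on which the agents agree has no pivotal pairs. For any other pair we have $x\ne0$, and all its pivotal pairs are sensitive coordinates of $\varphi_k$ at $x$. The sensitivity is thus at most $\sigma_k$.
\end{proof}

\section{Conclusion and Perspectives}\label{sec:conclusion}

The impossibility of aggregating defeat graphs extends far beyond independent rules, and it does not need unanimity. For preserving rules on $m$ arguments, avoiding a dictator takes sensitivity $1$, finding a compromise on some acyclic profile takes sensitivity $\Theta(m)$, and anonymity takes sensitivity $\Theta(m^2)$. The implied constants are independent of the number of agents.

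One gap remains. When single-valued cycles are allowed, Theorem~\ref{thm:cyclic} and Proposition~\ref{prop:compromise} show that leaving the class of representative-voter rules takes sensitivity $\Theta(m)$ for each fixed $n$. Uniformly in $n$, we have only proved that the threshold lies between $\Omega(\sqrt m)$ and $m-1$. The leading constants, apart from that of Proposition~\ref{prop:two}, are also open.

Our proofs use preservation for every VAF that justifies a profile. It would be interesting to know how much sensitivity a unanimous and anonymous rule needs when it is designed for one known VAF. Audiences with ties and arguments with several values, both proposed in \cite{LDG19}, raise the same question.

\end{document}
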